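# Per-Word Precision-Recall versus Whole Sentences and the Role of the Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba and Le showed that high precision and recall on a class of frequency $\mu$ cost a factor of $1/\mu$ more data than high accuracy. They applied this to translation by treating each word as a separate binary task. But separate verdicts on words need not form a sentence. Some must be overruled, and the damage may all fall on one rare word. We ask whether each word can keep its own guarantee when the output must be a single valid sentence, and we show that it can. Given arbitrary per-word classifiers, an arbitrary rule for which sentences of at most $k$ words are valid, and $m$ examples, we learn to output only valid sentences while every word's expected error grows by a factor arbitrarily close to $2$, plus $O(\log(2k)/m)$. The vocabulary size and the complexity of the rule do not appear, and both the factor $2$ and the $\log k$ are optimal. For one-word outputs we obtain the factor $2$ exactly, and any factor above $1$ if abstention is allowed. It follows that the overhead for each word remains $1/\mu$.

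## 1 Introduction

Juba and Le (2017) observed that when precision exceeds $1/2$, the worse of the precision and recall errors is within a constant factor of the error rate divided by the base rate $\mu$. They deduced that $\Theta\big(\frac{1}{\mu\epsilon}(d+\log\frac1\delta)\big)$ examples are needed for precision and recall $1-\epsilon$ with a family of VC-dimension $d$. Their main illustration is machine translation. They pose one binary task for each word, and conclude that the data needed for a sentence is governed by its rarest word.

This account leaves out a step. A translator must produce a sentence, and the words accepted by separate classifiers may be incompatible or incomplete. The same step would arise in their drug-discovery data if one had to name one of its 120 activity classes. Since the classifiers of all the other words take part in this step, it is not clear that a word's own frequency still determines how much data it needs.

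Our main result is that it does, for any notion of a valid sentence of bounded length. The result is a reduction. It assumes nothing about the data distribution or the per-word classifiers, and the bound for a word holds however badly the other words are classified.

To our knowledge, the question has not been posed before. Reductions from multiclass and multi-label prediction to simpler tasks (Beygelzimer, Langford, and Zadrozny 2005; D. Hsu et al. 2009) control a loss summed over labels. So does the optimal multiclass bound of Pabbaraju (2026). Narasimhan et al. (2015) optimize functions of the confusion matrix, with bounds that grow with the number of classes.

The closest work concerns sleeping experts (Freund et al. 1997; Blum and Mansour 2007) and its statistical counterpart, multi-group learning (Tosh and Hsu 2022; Bergam, Deng, and Hsu 2026). Choosing at most one word is a sleeping experts problem with an expert for each word, and the general bounds for that problem contain the logarithm of the number of experts. We remove this logarithm, and we treat whole sentences.

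Our proofs use several known ideas. The leave-one-out analysis follows Haussler, Littlestone, and Warmuth (1994), and giving the test point a provisional label is familiar from conformal prediction (Vovk, Gammerman, and Shafer 2005). Rounding estimates so that only a few outcomes are possible is central to list replicability (Dixon et al. 2023; Chase, Moran, and Yehudayoff 2023). We credit other ingredients where they appear. The new step is to construct a short list that contains a harmless sentence, and then to treat that sentence as the label in a second learning problem.

Section 2 explains the difficulty. Section 3 proves the upper bounds and derives the sample complexity, and Section 4 proves the lower bounds. Sections 5 and 6 give conclusions and open problems.

## 2 The Difficulty of Reconciling Classifiers

### 2.1 Conflicts Can Concentrate on a Rare Word

Suppose that we must output one of the words $0,1,\dots,K$, each of frequency $\mu=1/(K+1)$. Word $0$ is correct on $K$ equally likely inputs $x_1,\dots,x_K$, and its classifier is perfect. The classifier for word $i\ge1$ is perfect except that it also accepts $x_i$. Every classifier thus has recall $1$ and precision at least $1-\mu$.

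Nevertheless, every occurrence of word $0$ is disputed. Breaking ties by a coin flip reduces its recall to $1/2$. If we settle each dispute only after seeing it in the training data, we need on the order of $K/\mu\approx1/\mu^2$ examples.

### 2.2 Total Error and Union Bounds Do Not Suffice

One could output the valid sentence nearest in Hamming distance to the set of accepted words. By the triangle inequality this at most doubles the total number of errors, but it says nothing about which words receive them.

One could instead monitor every word and take a union bound. This costs the logarithm of the vocabulary size. Even if we keep only the at most $k/\mu$ words of frequency at least $\mu$, the resulting overhead is $\frac1\mu\log\frac k\mu$. The obstacle is that in a large vocabulary some estimates are sure to be badly wrong, and a given word may be in conflict with many of the words affected.

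## 3 Decoding Preserves the Error of Every Word

### 3.1 Relating the Errors of a Decoder and of the Classifiers

Let $V$ be a finite vocabulary. Each input $x$ comes with a known nonempty family $\mathcal S(x)$ of *valid sentences*, each a subset of $V$ of size at most $k$. (To represent word order, one may take the elements of $V$ to be $n$-grams or word-position pairs.) Examples $(x,T)$, with $T\in\mathcal S(x)$, are drawn independently from a distribution $D$. The sentence $T$ need not be a function of $x$. The frequency of a word $w$ is $\mu_w=\Pr[w\in T]$.

We are given a binary classifier for each word. We say that $w$ *claims* $x$ if its classifier accepts $x$, and we write $C(x)$ for the set of words that claim $x$. The classifier for $w$ has error
$$e_w=\Pr[w\in C(x)\,\triangle\, T]=FP_w+FN_w,$$
where $FP_w=\Pr[w\in C(x)\setminus T]$ and $FN_w=\Pr[w\in T\setminus C(x)]$.

A *decoder* is a randomized map $f$ with $f(x)\in\mathcal S(x)$ for all $x$. Its error on $w$ is $\mathrm{err}_w(f)=\Pr[w\in f(x)\,\triangle\, T]$. This probability includes the decoder's coins, as do the probabilities defining its precision and recall. A sentence $S$ *overrides* $w$ at $x$ if $w\in S\,\triangle\, C(x)$. Clearly,
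$$\mathrm{err}_w(f)\le e_w+\Pr[f(x)\text{ overrides }w].\tag{1}$$

**Theorem 1** *There is an absolute constant $c$ such that the following hold for all $V,\mathcal S,C$ and all $k,m\ge1$.*

*(a) For each $\eta\in(0,1]$, there is a learner that uses $6m$ examples and returns a decoder $f$ such that, for every $D$ and every word $w$,*
$$\mathbb E\,\mathrm{err}_w(f)\le(2+\eta)\,e_w+\frac{c\ln(2k/\eta)}{\eta m}.$$

*(b) For each $\delta\in(0,1/2]$, there is a learner that uses $10m$ examples and returns a decoder $f$ such that, for every $D$ and every word $w$, with probability at least $1-\delta$,*
$$\mathrm{err}_w(f)\le c\Big(e_w+\frac{\ln(k/\delta)}{m}\Big).$$

We first show how to decode with the help of a hint, namely a small set of words that contains the true sentence.

**Lemma 2 (Decoding with a hint)** *Let $r\ge1$. From labeled examples one can construct a randomized procedure that maps $x$ to a list of $r+2$ sentences in $\mathcal S(x)$, and a rule that afterwards selects one of them, given a set $U$ of at most $r$ words. Suppose that $U$ is any fixed function of the test example $(x,T)$ with $T\subseteq U$ and $|U|\le r$. Let $o_w$ be the probability, given the training data, that the selected sentence overrides $w$. Either of the following can be guaranteed for every $D$ and $w$.*

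*(a) For $\theta\in(0,1]$, using $3m$ examples, $\mathbb E\,o_w\le(1+2\theta)e_w+O\big(\frac{\log(2r/\theta)}{\theta m}\big)$.*

*(b) For $\delta\in(0,1/2]$, using $5m$ examples, $o_w=O\big(e_w+\frac{\log(r/\delta)}{m}\big)$ with probability at least $1-4\delta$.*

**Proof:** *The planner.* We use a subroutine that receives inputs $x_1,\dots,x_n$ and a budget $B_w$ for each word, but no labels. It shuffles the inputs uniformly at random. By some fixed rule, it then chooses a distribution on each $\mathcal S(x_i)$ so that the expected total number of overrides of each word $w$ is at most $B_w$. If this is impossible, it chooses arbitrarily. Finally, it draws a sentence for each input. Because of the shuffle, the distribution of the sentence given to an input does not depend on the order of presentation.

If the true sentences are $T_1,\dots,T_n$, let
$$N_w=|\{i: w\in C(x_i)\,\triangle\, T_i\}|.$$
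The true sentences themselves show that any budgets $B\ge N$ can be met.

*Roundings.* A *rounding* $\rho$ consists of a function $\rho_w$ on the nonnegative integers for each word, with $\rho_w(t)\ge t$. Suppose that we have $n-1$ training examples and a test input $x$. Let $b_w$ be the number of errors made by the classifier for $w$ on the training examples. We run the planner on all $n$ inputs with the budgets
$$B_w=\rho_w\big(b_w+\mathbf 1[w\in C(x)]\big).$$
We call the sentence it gives to $x$ the *candidate* of $\rho$. We say that $\rho$ is *flat on* a set of words if $\rho_v(b_v)=\rho_v(b_v+1)$ for every word $v$ in the set.

Let $T$ be the true sentence of the test input, and let $N$ count errors on all $n$ examples. For $v\notin T$ we have $N_v=b_v+\mathbf 1[v\in C(x)]$. For $v\in T$, both of these numbers lie in $\{b_v,b_v+1\}$. Hence, if $\rho$ is flat on $T$, then $B_v=\rho_v(N_v)$ for every $v$. These budgets can be met, and they do not depend on which example was the test. So for any fixed $n$ examples,
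$$\sum_{i=1}^n\Pr\big[\text{with example $i$ as the test, $\rho$ is flat on $T_i$ and its candidate overrides }w\big]\le\rho_w(N_w).\tag{2}$$
For independent examples, exchangeability gives
$$\Pr[\rho\text{ is flat on }T\text{ and its candidate overrides }w]\le \mathbb E\,\rho_w(N_w)/n.\tag{3}$$

*The list.* We use two kinds of rounding.

- For $j=0,\dots,r$, *grid $j$* rounds each count up to the nearest integer congruent to $j$ modulo $r+1$. It fails to be flat at $v$ only if $b_v\equiv j$. Each word thus spoils only one grid, so some grid is flat on $U$.
- The *cap* is $\rho_v(t)=\max\{t,\beta_v\}$, where $\beta_v=(1+\theta)a_v+\lambda+1$. Here $a_v$ is the error count of $v$ on a separate sample, and $\lambda$ is chosen below.

We use three independent samples. The first gives the counts $a_v$, the second is the training set of the cap, and the third is the training set of all the grids. The list consists of the $r+2$ candidates. If the cap is flat on $U$, we select its candidate. Otherwise we select the candidate of the first grid that is flat on $U$.

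*Part (a).* Let the samples have sizes $m$, $m-1$ and $m-1$, so that $n=m$. Let $\lambda=\frac3\theta\ln\frac{(r+1)^3}{\theta}$.

Let $N$ and $a$ be independent binomial variables with the same parameters and mean $\nu$. For $s=\theta/3$,
$$\mathbb E\,e^{s(N-(1+\theta)a)}\le\exp\big(\nu(e^s-1+e^{-s(1+\theta)}-1)\big)\le\exp\big(\nu(3s^2-s\theta)\big)=1.$$
Therefore
$$\Pr[N-(1+\theta)a>z]\le e^{-\theta z/3}\quad\text{for all }z\ge0.\tag{4}$$
Integrating, the positive part of $N-(1+\theta)a$ has mean at most $3/\theta$. By (3), the cap's contribution to $\mathbb E\,o_w$ is at most
$$\frac{\mathbb E\max\{N_w,\beta_w\}}{m}\le(1+\theta)e_w+\frac{\lambda+1+3/\theta}{m}.$$

Now fix the test example, and hence $U$. The cap fails to be flat at $v$ only if $b_v>(1+\theta)a_v+\lambda$. Since $b_v$ counts errors on no more examples than $a_v$, (4) shows that the cap fails to be flat on $U$ with probability at most $re^{-\theta\lambda/3}\le\theta/(r+1)^2$. Given the test example, this event is independent of the grids' sample and coins. Applying (3) to each grid, their total contribution is at most
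$$\frac{\theta}{(r+1)^2}\,(r+1)\Big(e_w+\frac rm\Big)\le\theta\Big(e_w+\frac1m\Big).\tag{5}$$
Adding the two contributions proves (a).

*Part (b).* Take $\theta=1$, $\lambda=3\ln\frac{(r+1)^3}{\delta}$, and samples of sizes $2m$, $2m$ and $m-1$. We use the prefix averaging of Aden-Ali et al. (2023). At each prediction, the cap is trained on the first $t$ examples of the second sample $z_1,\dots,z_{2m}$, where $t$ is drawn uniformly from $\{m,\dots,2m-1\}$.

The calculation in (5) now bounds the expected contribution of the grids by $\delta(e_w+1/m)$. By Markov's inequality, their contribution is at most $e_w+1/m$ with probability $1-\delta$.

For a test example $z=(x,T)$, let $\ell_t(z)$ be the probability, over the planner's coins, that the cap trained on $z_1,\dots,z_t$ is flat on $T$ and its candidate overrides $w$. Put $Z_t=\ell_t(z_{t+1})$ and $R_t=\mathbb E_{z\sim D}\,\ell_t(z)$. The cap contributes at most $\frac1m\sum_tR_t$ to $o_w$. Let $M$ be the larger of $\beta_w$ and the error count of $w$ on the whole second sample.

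Condition on the first sample, on the multiset $\{z_1,\dots,z_{t+1}\}$, and on $z_{t+2},\dots,z_{2m}$. This determines $M$ and every $Z_{t'}$ with $t'>t$. By (2), the conditional mean of $Z_t$ is at most $M/m$. Using $e^u\le1+2u$ on $[0,1]$ for $t=m,m+1,\dots$ in turn, we get
$$\mathbb E\exp\Big(\sum_tZ_t-2M\Big)\le1.$$
If we instead condition on the first sample and on $z_1,\dots,z_t$, the mean of $Z_t$ is $R_t$. Using $e^{-u}\le1-u/2$ on $[0,1]$, we get
$$\mathbb E\exp\Big(\sum_t(R_t/2-Z_t)\Big)\le1.$$
So with probability $1-2\delta$, we have $\sum_tR_t\le4M+4\ln(1/\delta)$. Finally, a Chernoff bound gives $M=O(me_w+\log(r/\delta))$ with probability $1-\delta$. ■

We now remove the hint by using the lemma twice.

**Proof of Theorem 1:** First apply Lemma 2 with $r=k$ and $U=T$, and fix its training data. On a new input $x$, we can compute the list $L$ of $k+2$ valid sentences. We cannot compute the selected sentence $T'\in L$ at test time, because the selection uses $T$. We can compute it on any labeled example, however.

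Each fresh example $(x,T)$ therefore yields an example $((x,L),T')$ of a second problem. In this problem the valid sentences are the members of $L$, and the claims are still $C(x)$. The error of the classifier for $w$ in the second problem is
$$\Pr[w\in C(x)\,\triangle\, T']=o_w.$$

Apply Lemma 2 to the second problem, with $r=k(k+2)$ and with $U$ equal to the union of the sentences in $L$. This set contains $T'$, and it is known without the label. The second selection can thus be made at test time. It returns a member of $L\subseteq\mathcal S(x)$, so it defines a decoder $f$.

With part (a) of the lemma in both stages, the expected probability that $f$ overrides $w$ is at most
$$(1+2\theta)^2e_w+O\Big(\frac{\log(2k/\theta)}{\theta m}\Big).$$
For $\theta=\eta/5$ we have $(1+2\theta)^2\le1+\eta$, so (1) gives (a). For (b), use part (b) of the lemma in both stages, with $\delta/8$ in place of $\delta$. ■

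The planner solves a linear program. The decoder therefore runs in polynomial time when the valid sentences for each input are listed explicitly.

### 3.2 Sharper Bounds for Choosing One Word

When $k=1$, each input $x$ has a set $A(x)$ of allowed words. Different methods now give better constants.

**Theorem 3** *In each case below, there is a polynomial-time learner that uses $m$ examples and satisfies the stated bound for every $D$ and $w$.*

*(a) If the valid outputs are the words of $A(x)$ and the empty sentence, then for any given $\eta\in(0,1]$,*
$$\mathbb E\,\mathrm{err}_w(f)\le FN_w+(1+\eta)FP_w+\frac{2}{\eta(m+1)}.$$

*(b) If the output must be exactly one word of $A(x)$, then*
$$\mathbb E\,\mathrm{err}_w(f)\le 2e_w+\frac{3}{m+1}.$$

**Proof:** We may assume $C(x)\subseteq A(x)$, since deleting the other claims only removes false positives. Fix $m+1$ examples with claim sets $C_i$ and true sentences $T_i$. By exchangeability, it suffices to bound the expected number of errors on $w$ when each example in turn serves as the test, and to divide by $m+1$. We write $u_v$ for the unit vector of the word $v$.

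*Part (a).* Given nonnegative integer thresholds $t=(t_v)_{v\in V}$, we eliminate the words one at a time. An example is *contested* while at least two remaining words claim it. The *score* of a remaining word is the number of contested examples that it claims correctly, minus the number that it claims falsely. At each step we eliminate the first remaining word $v$, in a fixed order, whose score is at most $2t_v$.

Such a word exists. A contested example has at most one correct remaining claimant and at least one false one, so the scores sum to at most zero. The *winner* of an example is its last claimant to be eliminated.

Suppose first that all labels are known. Let $F_w$ be the number of false claims by $w$. Let $\mathrm{lost}_w(t)$ count the correct claims of $w$ that it does not win, and let $\mathrm{wrong}_w(t)$ count the false claims that it wins. When $w$ is eliminated, the contested examples that it claims are exactly those that it claims and does not win. Its score at that moment is therefore $\mathrm{lost}_w(t)-(F_w-\mathrm{wrong}_w(t))$. Hence
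$$\mathrm{lost}_w(t)+\mathrm{wrong}_w(t)\le F_w+2t_w.\tag{6}$$

The learner draws the thresholds independently with $\Pr[t_v=j]=\eta(1-\eta)^j$ for $j\ge0$. It runs the elimination on all $m+1$ examples, *counting every claim on the test example as false*. It outputs the winner of the test example, or abstains if there are no claims.

If no claim on the test example is correct, this is the run with all labels known. If $v$ claims it correctly, the only change is that the score of $v$ is lower by $2$ while the test example is contested. Once it is no longer contested, its winner is settled. So the learner outputs the winner of the test example in the fully labeled run with thresholds $t+u_v$.

It follows that the learner loses exactly $\mathrm{lost}_w(t+u_w)$ correct claims of $w$. On a false claim of $w$, it acts as the fully labeled run does with thresholds $t$, or with $t+u_v$ for some $v\ne w$.

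We compare these with $t+u_w$, as in the perturbation argument of Kalai and Vempala (2005). Both are within total variation distance $\eta$ of it. This is trivial for $\eta=1$. For $\eta<1$, the law of $t+u_w$ is that of $t$ conditioned on $t_w\ge1$, an event of probability $1-\eta$. Likewise, the laws of $t+u_v$ and $t+u_w$ agree on the vectors whose coordinates $v$ and $w$ are both positive, and each gives these vectors mass $1-\eta$.

By (6), the expected number of errors on examples claimed by $w$ is thus at most
$$\mathbb E\big[\mathrm{lost}_w(t+u_w)+\mathrm{wrong}_w(t+u_w)\big]+\eta F_w\le(1+\eta)F_w+2(\mathbb E\,t_w+1)=(1+\eta)F_w+\frac2\eta.$$
The only other errors on $w$ are the false negatives of its classifier. This proves (a).

*Part (b).* On inputs with a claimant we use (a) with $\eta=1$. It remains to choose a word for the unclaimed inputs. We will output $w$ on such an input with probability at most $FN_w+1/(m+1)$. Adding this to the bound in (a) gives the result.

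From now on we consider only the unclaimed examples. Give each pair of an example $i$ and a word $v$ an independent uniform cost $c_{iv}\in[0,1]$. For an integer vector $q$, let $W(q)$ be the least cost of assigning an allowed word to each training example, using each word $v$ at most $q_v$ times. Put $W(q)=\infty$ if this is impossible. Let $b$ count the true words of the training examples, so that $W(b)<\infty$.

For the test example $i$, output the allowed word $w$ that minimizes $c_{iw}-W(b+u_w)$. The minimizer is almost surely unique. This rule charges the marginal-value prices of an assignment market (Leonard 1983). J. Hsu et al. (2016) study how such prices generalize, with bounds that depend on the number of goods.

We need the following standard exchange inequality. For all words $s,w,z$,
$$W(b+u_s)+W(b+u_w)\le W(b+u_z)+W(b+u_s+u_w-u_z).\tag{7}$$
To prove it, suppose that the right side is finite, and take optimal assignments for its two terms. Form a multigraph on the words with one edge for each training example, joining the two words assigned to it. Add an extra edge between $w$ and $s$. Each word $v$ now has degree at most $2(b+u_s+u_w)_v$.

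Orient the edges so that in-degree and out-degree differ by at most one everywhere. Reversing all edges if necessary, assume that the extra edge points from $w$ to $s$, and delete it. The tails of the remaining edges form an assignment within $b+u_s$, and the heads form one within $b+u_w$. The total cost is unchanged, which proves (7).

Suppose now that the rule outputs $w$, and that the true word is $s$. For every allowed $z\ne w$, we have $c_{iw}-W(b+u_w)<c_{iz}-W(b+u_z)$. Adding (7) gives
$$c_{iw}+W(b+u_s)<c_{iz}+W(b+u_s+u_w-u_z).$$
Hence every cheapest assignment of *all* the unclaimed examples within the capacities $b+u_s+u_w$ gives $w$ to example $i$.

But $N=b+u_s$ counts the true words of all the unclaimed examples, so the capacities $N+u_w$ do not depend on $i$. The rule therefore outputs $w$ for at most $N_w+1$ choices of the test example. Since $\mathbb E N_w\le(m+1)FN_w$, we are done. ■

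### 3.3 Sample Complexity Bounds for Each Word

We now supply the per-word classifiers, using the optimal learner for a single binary task.

**Theorem 4 (Hanneke (2016))** *For every family of Boolean classifiers of VC-dimension $d$, there is a learner with the following property. Given $m$ independent examples from any distribution, labeled by any member of the family, it returns with probability at least $1-\delta$ a classifier of error $O\big((d+\log\frac1\delta)/m\big)$.*

**Corollary 5 (Precision-recall with valid sentences)** *Suppose that for each word $w$ we are given a family of VC-dimension $d_w$. For $\delta\le1/2$ there is a single learner, not depending on $\epsilon$ or on the frequencies, whose decoder has the following property. Let $w$ be any word whose presence in $T$ is computed by a member of its family. Then*
$$O\Big(\frac{1}{\mu_w\epsilon}\Big(d_w+\log\frac k\delta\Big)\Big)$$
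*examples suffice for precision and recall at least $1-\epsilon$ on $w$, with probability at least $1-\delta$.*

**Proof:** Use half of the sample to train all the classifiers by Theorem 4, and the other half for Theorem 1(b). With the stated number of examples, $\mathrm{err}_w(f)\le\epsilon\mu_w$ with probability $1-\delta$. Let $TP$, $FP$ and $FN$ be the decoder's probabilities of a true positive, a false positive and a false negative on $w$. Then $FN\le\epsilon\mu_w$, which gives the recall. Also $FP\le\epsilon\mu_w-FN\le\epsilon(\mu_w-FN)=\epsilon\,TP$, which gives the precision. ■

No family is needed if good classifiers are already available.

**Corollary 6 (Noisy data)** *Suppose that the classifier for $w$ has precision and recall at least $1-\epsilon>1/2$. With $O\big(\frac{1}{\mu_w\epsilon}\log\frac k\delta\big)$ examples, the decoder of Theorem 1(b) has precision and recall $1-O(\epsilon)$ on $w$, with probability at least $1-\delta$.*

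**Proof:** Theorem 1 of Juba and Le (2017) states that such a classifier has $e_w\le3\mu_w\epsilon$. Thus $\mathrm{err}_w(f)=O(\mu_w\epsilon)$, and we conclude as above. ■

**Recap** Apart from the $\log k$ term, Corollary 5 is the bound that Juba and Le showed to be tight for one binary task in isolation. In particular,

1. the overhead for a word is the reciprocal of its own frequency, with no logarithmic factor in that frequency, and
2. the number of other words, their frequencies and their learnability are irrelevant to it.

The probability $1-\delta$ applies to each word separately, although the learner is not told which word will be examined. To cover all words of frequency at least $\mu$ on the same sample, replace $\delta$ by $\delta\mu/k$.

## 4 Hard Instances

We now show that the main features of Theorems 1 and 3 are necessary.

**Theorem 7** *The following hold for all learners that use $m$ examples.*

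1. *If exactly one of $K$ words must be output, then on some instance a word with $e_w=1/K$ has $\mathbb E\,\mathrm{err}_w\ge2(1-1/K)e_w$, however large $m$ is.*
2. *Let $\ell=\lfloor\log_2(2k)\rfloor\le2m$. On some instance with sentences of at most $k$ words, a word with $e_w=0$ has $\mathbb E\,\mathrm{err}_w\ge\ell/(8m)$.*
3. *In the setting of Theorem 3(a), let $\eta\le1/8$ and $m\ge1/\eta^2$. On some instance a word has $\mathbb E\,\mathrm{err}_w\ge(1+\eta)e_w+1/(256\eta m)$.*
4. *In the same setting, there is no constant $c$ for which one can always guarantee $\mathbb E\,\mathrm{err}_w\le e_w+c\big(\sqrt{e_w/m}+1/m\big)$ for all $w$.*

The bound ruled out in the last part is what one would get by choosing $\eta$ separately for each word. Without some multiplicative slack, common and rare words do compete.

**Proof:** (1) Take a single input that no word claims, and let its true word be uniformly random. Any decoder has $\sum_w\mathrm{err}_w=2(1-1/K)$. Average over the words.

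(2) Take the words $\{0,1\}^\ell$, all of which claim the inputs $1,\dots,\ell$. Each of these inputs has probability $1/(2m)$. The remaining mass lies on an unclaimed input whose only valid sentence is one extra word. The valid sentences at input $i$ are $\{v:v_i=0\}$ and $\{v:v_i=1\}$, each of size $2^{\ell-1}\le k$.

Choose $w\in\{0,1\}^\ell$ uniformly, and let the true sentence at each input $i$ be the one containing $w$. Then $e_w=0$. Input $i$ is absent from the sample with probability at least $1/2$, and in that case the decoder omits $w$ at $i$ with probability $1/2$. The expected error on $w$ is at least $\ell\cdot\frac1{2m}\cdot\frac14$, so some choice of $w$ attains this.

(3) Let two words claim an input of probability $q=1/(128\eta^2m)$. Elsewhere there are no claims, and the true sentence is empty. One of the two words is correct on this input with probability $1/2+2\eta$, and the other is correct otherwise.

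The two possible sample distributions have Kullback-Leibler divergence at most $64mq\eta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of them, the decoder fails to output the likelier word $w$ with probability at least $1/4$. Each such failure costs $4\eta q$, so $\mathbb E\,\mathrm{err}_w\ge e_w+\eta q$. Since $e_w\le q/2$, this is at least $(1+\eta)e_w+\eta q/2$.

(4) Suppose that such a $c>0$ exists. Let $t=\lceil4c\rceil$ and $m=Kt$. Take $K$ equally likely inputs, where input $j$ is claimed by the words $j$ and $0$. Under $D_0$, the true word at every input $j$ is $j$ with probability $1/3$ and $0$ otherwise. The distribution $D_j$ is the same, except that the true word at input $j$ is always $j$.

Under $D_j$ we have $e_j=0$, so $\mathbb E\,\mathrm{err}_j\le c/m\le1/(4K)$. The decoder thus outputs $j$ on input $j$ with probability at least $3/4$. With probability at least $1/2$, input $j$ occurs at most $2t$ times in the sample. Both events hold with probability at least $1/4$.

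A sample with at most $2t$ occurrences of input $j$ is at least $9^{-t}$ times as likely under $D_0$ as under $D_j$. So under $D_0$, the decoder outputs $j$ on input $j$ with probability at least $9^{-t}/4$, for every $j$. On each input, the error on word $0$ is $1/3$ if the output is $0$, and $2/3$ otherwise. Hence
$$\mathbb E\,\mathrm{err}_0\ge e_0+9^{-t}/12.$$
This contradicts the assumed guarantee when $K$ is large. ■

## 5 Conclusions: Consequences for Combining Classifiers

Analyzing translation one word at a time gives the right dependence on frequency, even when the output must be a valid sentence. This depends on how the classifiers are combined, since a plausible tie-breaking rule can square the overhead.

The proofs suggest a rule for combining them. Measure each classifier's errors on held-out data, and overrule it about as often as it errs, and no more. A rare word with a reliable classifier is then protected from any number of unreliable ones. For single-label tasks, the elimination procedure of Theorem 3 needs only counts of correct and false claims.

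## 6 Future Work

Three questions remain. First, we attain the factor $2$ exactly only for $k=1$. We do not know whether $2e_w+O(\log(2k)/m)$ is possible in general. Second, our $\log k$ lower bound concerns arbitrary given classifiers. The term may be removable from Corollary 5 when every word has small VC-dimension. Third, our decoders revisit the held-out data for each new input. It would be useful to obtain the same guarantee from a fixed set of word weights, or from a small mixture of such sets.

## References

Aden-Ali, I.; Cherapanamjeri, Y.; Shetty, A.; and Zhivotovskiy, N. 2023. Optimal PAC bounds without uniform convergence. In *Proc. FOCS*.

Bergam, N.; Deng, S.; and Hsu, D. 2026. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208.

Beygelzimer, A.; Langford, J.; and Zadrozny, B. 2005. Weighted one-against-all. In *Proc. AAAI*.

Blum, A., and Mansour, Y. 2007. From external to internal regret. *JMLR* 8:1307–1324.

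Chase, Z.; Moran, S.; and Yehudayoff, A. 2023. Stability and replicability in learning. In *Proc. FOCS*.

Dixon, P.; Pavan, A.; Vander Woude, J.; and Vinodchandran, N. V. 2023. List and certificate complexities in replicable learning. In *Proc. NeurIPS*.

Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and combining predictors that specialize. In *Proc. STOC*.

Hanneke, S. 2016. The optimal sample complexity of PAC learning. *JMLR* 17(38):1–15.

Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting {0,1}-functions on randomly drawn points. *Inf. Comp.* 115(2):248–292.

Hsu, D.; Kakade, S. M.; Langford, J.; and Zhang, T. 2009. Multi-label prediction via compressed sensing. In *Proc. NIPS*.

Hsu, J.; Morgenstern, J.; Rogers, R.; Roth, A.; and Vohra, R. 2016. Do prices coordinate markets? In *Proc. STOC*.

Juba, B., and Le, H. S. 2017. Precision-recall versus accuracy and the role of large data sets. Manuscript; also in *Proc. AAAI*, 2019.

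Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *JCSS* 71(3):291–307.

Leonard, H. B. 1983. Elicitation of honest preferences for the assignment of individuals to positions. *J. Political Economy* 91(3):461–479.

Narasimhan, H.; Ramaswamy, H. G.; Saha, A.; and Agarwal, S. 2015. Consistent multiclass algorithms for complex performance measures. In *Proc. ICML*.

Pabbaraju, C. 2026. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Tosh, C. J., and Hsu, D. 2022. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *Proc. ICML*.

Vovk, V.; Gammerman, A.; and Shafer, G. 2005. *Algorithmic Learning in a Random World*. New York: Springer.
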